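# The Approximability of Minimum Cost Capacity Installation with a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer capacities are to be bought on the arcs of a directed graph, at minimum cost, so that $k$ given demands can be routed together as a fractional flow. We determine how well this problem can be approximated in polynomial time when $k$ is fixed and the sizes of the demands are arbitrary.

If all commodities share a source, or all share a destination, there is a polynomial time approximation scheme. For every other pattern of sources and destinations, and every $\varepsilon>0$, ratio $2+\varepsilon$ can be attained and ratio $2-\varepsilon$ is $\mathcal{NP}$-hard. The hardness holds already for two nodes that exchange traffic in a network with unit costs. The upper bound rests on a structural result: a union of $k$ unique shortest paths in a directed graph can be pulled apart, at the price of an $\varepsilon$ fraction of its length, into a graph of treewidth polynomial in $k/\varepsilon$.

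## 1 Problem Definition, Bounds and Complexity

We study the *Minimum Cost Capacity Installation* (MCCI) problem of Bienstock, Chopra, Günlük and Tsai [3]. An instance consists of a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, rational costs $c_a\ge0$, and $k$ commodities. Commodity $i$ has a source $s_i$, a destination $t_i\ne s_i$ reachable from $s_i$, and a rational demand $d_i>0$. The pairs $(s_i,t_i)$ are distinct. A vector $y\in\mathbb Z_+^A$ is *feasible* if all demands can be routed at once, split among paths if desired, with total flow at most $y_a$ on each arc $a$. We write OPT for the least cost $\sum_a c_ay_a$ of a feasible vector.

The aim stated in [3] is an efficient method that produces optimal or nearly optimal solutions. That paper proves $\mathcal{NP}$-hardness with an unbounded number of commodities, and describes the convex hull of the feasible vectors when the whole network has three nodes. In its experiments, single-source ("broadcast") instances were much easier than instances with several sources. We ask what an efficient method can guarantee when the network is arbitrary and the commodities are few. For fixed $k$ the answer depends only on whether the instance, or its reverse, is a broadcast problem.

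The rest of this section states the result and discusses earlier work. Section 2 proves the lower bound. Section 3 contains the structural result on shortest paths, and Section 4 turns it into an algorithm. Section 5 treats broadcast problems.

### 1.1 Metric Inequalities and a First Bound

For arc weights $\omega\ge0$, let $\operatorname{dist}_\omega$ denote shortest path length. We omit the subscript when $\omega=c$, and write $d(I)=\sum_{i\in I}d_i$. Every feasible $y$ satisfies the *metric inequality* [13]

$$\sum_{a\in A}\omega_ay_a\ \ge\ \sum_{i=1}^k d_i\operatorname{dist}_\omega(s_i,t_i). \tag{1}$$

Integer capacities that carry $d_i$ units from $s_i$ to $t_i$ also carry $\lceil d_i\rceil$ units. Hence $\mathrm{OPT}\ge\lceil d_i\rceil\operatorname{dist}(s_i,t_i)$ for each $i$. Buying separate capacity for each commodity along a shortest path costs $U=\sum_i\lceil d_i\rceil\operatorname{dist}(s_i,t_i)$, and so

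$$\mathrm{OPT}\le U\le k\cdot\mathrm{OPT}. \tag{2}$$

In the algorithms we may therefore assume $\mathrm{OPT}>0$.

### 1.2 Complexity

The *commodity graph* of an instance is the directed graph formed by the arcs $(s_i,t_i)$. For a fixed commodity graph $R$, let MCCI($R$) consist of the instances whose commodity graph is isomorphic to $R$. The network, the costs and the sizes of the demands remain part of the input. Call $R$ a *star* if all its arcs have the same tail or all have the same head.

**Theorem 1.1** *Fix a commodity graph $R$ and a number $0<\varepsilon<1$.*

*(i) If $R$ is a star, MCCI($R$) has a polynomial time $(1+\varepsilon)$-approximation algorithm.*

*(ii) If $R$ is not a star, MCCI($R$) has a polynomial time $(2+\varepsilon)$-approximation algorithm. It is $\mathcal{NP}$-hard to approximate within $2-\varepsilon$, even if every arc has cost 1.*

*Both algorithms run in time $N^{\mathrm{poly}(k/\varepsilon)}$, where $N$ is the length of the input.*

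The theorem combines Propositions 2.5, 4.2 and 5.4. For two commodities with different sources and different destinations, it says that the ratio 2 in (2) is best possible unless $\mathcal P=\mathcal{NP}$. Adding any fixed number of further commodities does not raise this threshold.

### 1.3 Related Work

With one commodity, MCCI is a shortest path problem [11]. Chopra, Gilboa and Sastry [6] show that adding flow costs makes this case $\mathcal{NP}$-hard, and that it is then polynomial for bounded demand. For general $k$, the directed buy-at-bulk algorithm of Antonakopoulos [1] gives ratio $O(k^{1/2+\varepsilon})$. We know of no earlier ratio independent of $k$ that is attained in polynomial time for each fixed $k$. Our analysis bounds the cost of the support and the cost of the routing separately, as Mansour and Peleg [12] do for undirected graphs.

If the demands sum to at most 1, MCCI is the directed Steiner network problem. Feldman and Ruhl [9] solve it in polynomial time for fixed $k$. Feldmann and Marx [10] explain this by showing that minimal solutions have bounded treewidth. We follow that outline, but their argument preserves only connectivity, and we must also preserve the lengths of the routes. Under the Gap Exponential Time Hypothesis, this special case has no constant ratio in time $f(k)N^{O(1)}$ [7]. Under that hypothesis, the exponent in part (ii) must therefore grow with $k$.

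The closest relative of our hard instances is the problem of Chitnis et al. [5], in which many paths run from $s$ to $t$ and one path runs back. They give matching bounds on the exponent needed to solve it exactly.

## 2 Two-Way Traffic Between Two Nodes

We construct instances with a large demand from $s$ to $t$ and a small demand from $t$ to $s$. The two cost about the same when served alone. It will be hard to tell whether they can share all of their capacity or almost none of it.

### 2.1 Label Cover

An instance of *label cover* is a bipartite graph $(V_1,V_2,E)$ with a map $\pi_{uw}:\Sigma_1\to\Sigma_2$ for each edge $uw$. A labeling $\sigma$ of $V_1$ by $\Sigma_1$ and of $V_2$ by $\Sigma_2$ *satisfies* $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. We use the following theorem ([2], [14]; see [8] for the regular form).

*For every $\gamma>0$ there are finite alphabets $\Sigma_1,\Sigma_2$ for which it is $\mathcal{NP}$-hard to distinguish yes-instances, where some labeling satisfies all edges, from no-instances, where none satisfies more than $\gamma|E|$ edges. This holds for graphs without isolated nodes in which all nodes of $V_2$ have the same degree.*

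Fix an integer $q\ge2$. In the manner of Feige's multi-prover systems [8], define a *test* to be a tuple $\tau=(w,u_1,\dots,u_q)$, where $w\in V_2$ and the $u_i$ are neighbors of $w$, not necessarily distinct. Let $M$ be the number of tests. Given labelings $\sigma_1,\dots,\sigma_q$ of $V_1$, call $\tau$ *agreeing* if

$$\pi_{u_iw}(\sigma_i(u_i))=\pi_{u_jw}(\sigma_j(u_j))\quad\text{for some } i\ne j. \tag{3}$$

**Claim 2.1** *In a no-instance, for any $\sigma_1,\dots,\sigma_q$, at most $q^2\gamma M$ tests are agreeing.*

**Proof:** Fix $i\ne j$. Label $V_1$ by $\sigma_i$. Label each $w\in V_2$ by $\pi_{uw}(\sigma_j(u))$, where $u$ is a uniformly random neighbor of $w$. The expected fraction of satisfied edges equals the fraction of tests for which the equation in (3) holds with this $i$ and $j$. That fraction is therefore at most $\gamma$. Now sum over the pairs $i,j$. □

### 2.2 The Network

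Each arc is either *priced*, with cost 1, or *free*, with cost 0.

For each $i\in\{1,\dots,q\}$ and $u\in V_1$ there is a *block* $(i,u)$, whose *level* is $i$. The block consists of $|\Sigma_1|$ internally disjoint directed paths, called *lanes*, from its entry node to its exit node. The lane of a label $\alpha\in\Sigma_1$ alternates between free and priced arcs, and begins and ends with a free arc. It has one priced arc $e(\tau,i,\alpha)$ for each test $\tau$ with $u_i=u$, in any order.

Join the blocks in series, in nonincreasing order of level, by identifying each exit node with the next entry node. The first entry node is $t$ and the last exit node is $s$.

For each test $\tau$, each $\beta\in\Sigma_2$ and $1\le i<q$, add a *transfer node* $v(\tau,i,\beta)$. Put $v(\tau,0,\beta)=s$ and $v(\tau,q,\beta)=t$. For each priced arc $e(\tau,i,\alpha)$, with $\beta=\pi_{u_iw}(\alpha)$, add a free arc from $v(\tau,i-1,\beta)$ to its tail and a free arc from its head to $v(\tau,i,\beta)$.

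Finally, fix a rational $0<\delta<1$. The demand from $t$ to $s$ is $\delta$, and the demand from $s$ to $t$ is $(1-\delta)M$. For fixed $q,\gamma,\delta$ the construction takes polynomial time.

**Claim 2.2** *For a yes-instance, $\mathrm{OPT}\le qM$.*

**Proof:** Let $\sigma$ satisfy all edges. Send the small demand through the lane of $\sigma(u)$ in each block $(i,u)$. These lanes contain $qM$ priced arcs. For each test $\tau$, send $1-\delta$ units from $s$ to $t$ through
$$e(\tau,1,\sigma(u_1)),\ \dots,\ e(\tau,q,\sigma(u_q)),$$
using the nodes $v(\tau,i,\sigma(w))$. Each of the $qM$ priced arcs then carries exactly one unit, and no other priced arc is used. □

**Claim 2.3** *If $y$ is feasible, every block has a lane on which all priced arcs have positive capacity.*

**Proof:** Suppose that in some block of level $i$, every lane has a priced arc of capacity zero. Choose one such arc on each lane. Let $X$ consist of:

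- all nodes of the earlier blocks;
- the nodes on each lane of this block, from the entry node up to the tail of the chosen arc;
- all nodes $v(\tau,j,\beta)$ with $j\ge i$.

Then $t\in X$ and $s\notin X$. A transfer node in $X$ leads only to blocks of level greater than $i$, and these are earlier blocks. The head of a priced arc in $X$ has level at least $i$, so the node $v(\tau,j,\beta)$ to which it leads is in $X$. Thus only the chosen arcs leave $X$, and the demand from $t$ to $s$ cannot be routed. □

**Claim 2.4** *For a no-instance, $\mathrm{OPT}\ge(2-1/q-\delta-q^2\gamma)\,qM$.*

**Proof:** Let $y$ be feasible. In each block $(i,u)$ select a lane as in Claim 2.3, and let $\sigma_i(u)$ be its label. Let $F$ be the set of priced arcs on selected lanes whose test is not agreeing. Each test has exactly $q$ priced arcs on selected lanes, so Claim 2.1 gives

$$\sum_{a\in F}y_a\ \ge\ |F|\ \ge\ (1-q^2\gamma)\,qM. \tag{4}$$

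Put $\omega_a=1$ on the priced arcs outside $F$, and $\omega_a=0$ on all other arcs. We show that $\operatorname{dist}_\omega(s,t)\ge q-1$.

Take a simple path from $s$ to $t$, and list its $p$ priced arcs in order. The first has level 1 and the last has level $q$. Call the step between two consecutive priced arcs a *climb* if it passes through a transfer node. A climb raises the level by one and preserves both $\tau$ and $\beta$. Any other step follows the series of blocks and does not raise the level. Hence there are at least $q-1$ climbs.

Break the list at the steps that are not climbs. This gives at most $p-(q-1)$ stretches. The arcs of one stretch have distinct levels, a common test $\tau$ and a common value $\beta$. If two of them lie on selected lanes, then $\tau$ is agreeing. So each stretch contains at most one arc of $F$, and the path has weight at least $q-1$.

The metric inequality (1) now gives $\sum_a\omega_ay_a\ge(q-1)(1-\delta)M$. Adding (4) proves the claim. □

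### 2.3 General Commodity Graphs and Unit Costs

**Proposition 2.5** *If $R$ is not a star and $0<\varepsilon<1$, it is $\mathcal{NP}$-hard to approximate the optimal value of MCCI($R$) within $2-\varepsilon$, even with unit costs.*

**Proof:** First, $R$ has arcs $(a,b)$ and $(a',b')$ with $a\ne a'$ and $b\ne b'$. To see this, take two arcs with different tails. If they have the same head, take a third arc with a different head. Its tail differs from at least one of their tails.

Put $T=\{b,a'\}$, and note that $a,b'\notin T$. Add the nodes of $R$ to the network as new nodes. Using free arcs in both directions, join those in $T$ to $t$ and the others to $s$. Divide the demand $(1-\delta)M$ equally among the arcs of $R$ that enter $T$, and the demand $\delta$ equally among those that leave $T$. Both sets of arcs are nonempty. Give every other arc of $R$ demand 1; these demands can be routed on the new free arcs. The commodity graph is now $R$, and OPT is unchanged.

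Let $m_0$ be the number of free arcs, and put $Z=m_0(M+k)$. Replace each priced arc by a path of $Z$ arcs, and give all arcs cost 1. No arc needs capacity above $M+k$, so the new optimum lies between $Z\cdot\mathrm{OPT}$ and $Z(\mathrm{OPT}+1)$.

Take $\delta=1/q$ and $\gamma=1/q^3$. By Claims 2.2 and 2.4, the new optimum is at most $Z(q+1)M$ for a yes-instance and at least $Z(2q-3)M$ for a no-instance. The ratio exceeds $2-\varepsilon$ when $q$ is large. □

**Remark:** This also limits the cutting plane methods of [3]. Unless $\mathcal P=\mathcal{NP}$, no relaxation solvable in polynomial time guarantees a lower bound of $(1/2+\varepsilon)\mathrm{OPT}$, even for two-way traffic between two nodes. This applies to the capacity formulation and the multicommodity formulation alike.

**Remark:** On acyclic networks with $k\ge3$ commodities, ratio $2-1/(k-1)-\varepsilon$ is $\mathcal{NP}$-hard. Take $q=k-1$. Put the blocks of each level in a separate series, whose two end nodes are new and define a commodity of demand $\delta$. These $q$ commodities replace the one from $t$ to $s$, and the network is now acyclic. Each of them must stay on its own level, which gives Claim 2.3. Claims 2.2 and 2.4 hold as before, and $\delta,\gamma$ can be taken arbitrarily small.

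## 3 Unions of Shortest Paths

In this section $H$ is a directed graph with positive integer lengths $\ell$, in which shortest paths are unique. Let $P_1,\dots,P_k$ be shortest paths in $H$, each with at least one arc, and let $L$ be the total length of their union. We write $P_i[u,v]$ for the part of $P_i$ from $u$ to $v$. Define

$$\rho(u,v)=\min\{L,\operatorname{dist}_\ell(u,v)\}.$$

This function satisfies the triangle inequality, and

$$\rho(u,v)=\ell(P_i[u,v])\quad\text{whenever $u$ precedes $v$ on $P_i$.} \tag{5}$$

An *overlap* of $P_i$ and $P_j$, for $i\ne j$, is a maximal common subpath with at least one arc. Overlaps of different pairs are regarded as different objects.

Suppose that some overlaps are *kept* and the others *discarded*. The *glued graph* $\Pi$ is obtained from disjoint copies of $P_1,\dots,P_k$ by identifying the two copies of each kept overlap, node by node and arc by arc. Every node or arc of $\Pi$ represents one node or arc of $H$, and each $P_i$ is still a simple path in $\Pi$. We evaluate $\rho$ on nodes of $\Pi$ through the nodes they represent. Our goal is to discard little length and obtain a graph $\Pi$ of small treewidth, with directions ignored.

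**Claim 3.1** *The overlaps of $P_i$ and $P_j$ are node disjoint, and the two paths visit them in opposite orders.*

**Proof:** If both paths visit $u$ before $v$, then $P_i[u,v]=P_j[u,v]$ by uniqueness. Two overlaps that met, or that were visited in the same order, would therefore be part of one common subpath. □

### 3.1 Discarding Overlaps

Fix $0<\varepsilon\le1$ and put $\kappa=\lceil6k^2/\varepsilon\rceil$. Let $S$ be an overlap on $P_i$, with first node $p$. Call $S$ *bad for $P_i$* if some node $v$ of $P_i$, at or after the last node of $S$, satisfies

$$\rho(v,p)>\kappa\,\ell(P_i[p,v]). \tag{6}$$

We discard an overlap if it is bad for either of its two paths. Thus, after passing a kept overlap, one can always return to it at a proportionate cost, as measured by $\rho$. The next proof is the covering argument from the Hardy–Littlewood maximal inequality.

**Claim 3.2** *The discarded overlaps have total length at most $\varepsilon L$.*

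**Proof:** Fix an ordered pair $i\ne j$. Let $p_1,\dots,p_h$ be the first nodes of its overlaps, in their order on $P_i$. By Claim 3.1 we may define

$$g_t=\ell(P_i[p_t,p_{t+1}])+\ell(P_j[p_{t+1},p_t])\quad(t<h),\qquad g_h=L.$$

Then $\sum_tg_t\le3L$. For any node $v$ at or after $p_t$ on $P_i$,

$$\rho(v,p_t)\ \le\sum_{r:\ p_r\in P_i[p_t,v]}g_r. \tag{7}$$

Indeed, let $r$ be the largest index in the sum. If $r=h$, the right side is at least $L$. Otherwise, follow $P_i$ from $v$ to $p_{r+1}$, and then follow $P_j$ to $p_t$.

For each overlap of this pair that is bad for $P_i$, choose a subpath $P_i[p,v]$ satisfying (6). It contains the overlap. Regard these subpaths as closed intervals on a line, and take a minimal subfamily with the same union. No point lies in three of its members. By (6) and (7), their total length is at most $2\sum_tg_t/\kappa\le6L/\kappa$. Summing over the ordered pairs proves the claim. □

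### 3.2 The Treewidth of the Glued Graph

On the copy of each $P_i$, mark its two ends and the ends of its kept overlaps. A node of $\Pi$ is a *junction* if one of the nodes identified to form it is marked.

At any other node, every overlap that causes an identification contains both the entering arc and the leaving arc. Such a node therefore has exactly one entering and one leaving arc in $\Pi$. Consequently the junctions divide $\Pi$ into directed paths, which we call *links*, and each $P_i$ is a sequence of whole links. A link is *ordinary* if it is not the first link of any $P_i$. All but at most $k$ links are ordinary.

**Claim 3.3** *For each ordinary link $e$ there are a path $P_{i(e)}$ containing $e$, and a kept overlap $S(e)$ of that path, such that $e$ begins at an end of $S(e)$.*

**Proof:** Let $u$ be the first node of $e$, and let $I$ be the set of paths that contain $e$ in $\Pi$. None of them begins or ends at $u$. Suppose that none has a kept overlap with an end at $u$. Then every kept overlap through $u$ of a path in $I$ contains the first arc of $e$, so its other path is also in $I$. Thus $u$ is formed only from nodes of paths in $I$, and these nodes are unmarked. This is impossible, since $u$ is a junction. □

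Fix these choices, and put $\lambda(e)=\ell(e)+\ell(S(e))$.

**Claim 3.4** *If an ordinary link $e$ runs from $u$ to $v$, then both $\rho(u,v)$ and $\rho(v,u)$ are at most $(\kappa+1)\lambda(e)$.*

**Proof:** By (5), $\rho(u,v)=\ell(e)$. Let $S=S(e)$ run from $p$ to $p'$, and recall that $S$ is not bad for $P_{i(e)}$. If $u=p'$, then
$$\rho(v,u)\le\rho(v,p)+\rho(p,p')\le\kappa\lambda(e)+\ell(S).$$
If $u=p$, then $v$ lies on $S$, because $p'$ is a junction. In this case
$$\rho(v,u)\le\rho(v,p')+\rho(p',p)\le\ell(S)+\kappa\,\ell(S).\qquad\square$$

Form an undirected graph $\Gamma$ from the junctions by joining the two ends of each ordinary link $e$ with a new path of $\lambda(e)$ edges. We call this path a link as well. Since $\lambda(e)\ge2$, the graph $\Gamma$ is simple.

**Claim 3.5** *For every integer $r\ge1$, each ball of radius $r$ in $\Gamma$ has $O(k^2\kappa r)$ nodes.*

**Proof:** Let $J$ be the set of junctions in the ball. If $J$ is empty, or the center is isolated, the ball has at most $2r+1$ nodes. Otherwise it is covered by the links with an end in $J$. A node of the ball on such a link $e$ is within distance $r$, along $e$, of the center or of an end of $e$. So $e$ contributes at most $7\min\{\lambda(e),r\}$ nodes.

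Any two members of $J$ are joined in $\Gamma$ by a path of at most $2r$ edges, made of whole links. By Claim 3.4, their $\rho$-distance in either direction is at most $r'=2(\kappa+1)r$. By (5), the members of $J$ that lie on $P_i$ in $\Pi$ are therefore contained in a subpath $Q_i$ of length at most $r'$.

Consider the links $e$ that have $i(e)=i$ and an end in $J$. At most two of them lie outside $Q_i$. The others have total $\ell$-length at most $r'$, and for each of them $S(e)$ has an end on $Q_i$.

For a fixed $j$, the overlaps of $P_i$ and $P_j$ are disjoint. Of those that meet $Q_i$, all but at most two lie inside it. Hence the sum of $\min\{\ell(S),r\}$ over them is at most $r'+2r$. Each is $S(e)$ for at most two links with $i(e)=i$. The links under consideration thus satisfy

$$\sum_e\min\{\lambda(e),r\}\ \le\ 2r+r'+2k(r'+2r)=O(k\kappa r).$$

Summing over $i$ proves the claim. □

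We now use a theorem of Campbell et al. [4]: *if $C\ge1$ and, for all integers $r\ge1$, every ball of radius $r$ in a finite graph has at most $Cr$ nodes, then the graph has treewidth $O(C^2)$.*

**Proposition 3.6** *For $0<\varepsilon\le1$, one can discard overlaps of total length at most $\varepsilon L$ so that the glued graph has treewidth $O(k^8/\varepsilon^2)$.*

**Proof:** Claim 3.2 bounds the discarded length. By Claim 3.5 and [4], $\Gamma$ has treewidth $O(k^4\kappa^2)=O(k^8/\varepsilon^2)$. The multigraph with one edge for each ordinary link is a minor of $\Gamma$. Adding the other links raises its treewidth by at most $k$. Finally, $\Pi$ is a subdivision of the resulting multigraph, and subdividing a multigraph of treewidth $b$ gives treewidth at most $\max\{b,2\}$. □

## 4 Generating Upper Bounds for Any Commodity Graph

We return to an instance of MCCI. The algorithm builds the routes from pieces and remembers only the ends of the pieces.

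Fix an integer $W\ge k$. A *list* is a multiset of at most $W$ triples $(i,u,v)$, where $i$ is a commodity and $u,v\in V$. A capacity vector *serves* a list if it can simultaneously carry $d_i$ units from $u$ to $v$ for every triple $(i,u,v)$ in the list. We use two rules.

**Single arc:** For an arc $a=(u,v)$ and a nonempty set $I$ of commodities, $\lceil d(I)\rceil$ units on $a$ serve the list $\{(i,u,v):i\in I\}$.

**Combination:** Take the multiset union of two lists. Any number of times, replace two triples $(i,u,v)$ and $(i,v,z)$ by $(i,u,z)$. If at most $W$ triples remain, they form a list that is served by the sum of any two vectors serving the original lists.

The algorithm stores, for each list, the cheapest vector found so far. It begins with the single arc rule. It then performs $km$ rounds, each of which applies the combination rule in all possible ways. Its output is the vector stored for $\{(i,s_i,t_i):1\le i\le k\}$, and any such vector is feasible.

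There are at most $(kn^2+1)^W$ lists, and two lists can be combined in $W^{O(W)}$ ways. The largest stored entry at most doubles in a round. The running time is therefore $(knW)^{O(W)}N^{O(1)}$.

**Claim 4.1** *Let $\Pi$ be a glued graph of simple paths $P_i$ from $s_i$ to $t_i$ in $G$, of treewidth at most $b$. For an arc $\alpha$ of $\Pi$, let $c_\alpha$ be the cost of the arc it represents, and let $I_\alpha$ be the set of commodities whose paths use it. If $W\ge k(b+2)$, the algorithm returns a vector of cost at most $\sum_\alpha c_\alpha\lceil d(I_\alpha)\rceil$.*

**Proof:** Take a rooted tree decomposition of $\Pi$ of width at most $b$. By duplicating bags, we may assume that each tree node has at most two children, and that each arc is assigned to its own leaf, whose bag contains both ends of the arc. For a tree node $z$, let $X_z$ be the set of arcs assigned to the leaves of its subtree.

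A node of $\Pi$ incident with an arc in $X_z$ and an arc outside $X_z$ belongs to the bag of $z$. Hence each maximal subpath of $P_i$ within $X_z$ begins at the first node of $P_i$ or at a node of this bag. There are at most $b+2$ such subpaths for each $i$. Recording their commodities and their ends in $G$ gives a list for $X_z$.

When $X_z$ is a single arc, its list comes from the first rule. When $X_z$ is the union of two nonempty sets belonging to the children of $z$, its list comes from their lists by the second rule. The graph $\Pi$ has at most $km$ arcs, so $km$ rounds suffice to reach the root. By induction, the vector stored for the list of $X_z$ costs at most $\sum_{\alpha\in X_z}c_\alpha\lceil d(I_\alpha)\rceil$. □

**Proposition 4.2** *For $0<\varepsilon<1$, a feasible vector of cost at most $(2+\varepsilon)\mathrm{OPT}$ can be found in time $N^{\mathrm{poly}(k/\varepsilon)}$.*

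**Proof:** Let $H$ be the support of an optimal vector, so that $0<c(H)\le\mathrm{OPT}$. For the analysis only, increase the costs on $H$ by small generic rational amounts. This gives positive lengths $\ell\ge c$ such that $\ell(H)\le2c(H)$, and such that $\ell$-shortest paths in $H$ are unique and also $c$-shortest. Let $P_i$ be the shortest path from $s_i$ to $t_i$ in $H$. Inequality (1), applied in $H$ with weights $c$, gives

$$\sum_id_i\,c(P_i)\le\mathrm{OPT}. \tag{8}$$

By scaling, Proposition 3.6 also holds for rational lengths. Apply it with $\varepsilon/2$. The glued graph $\Pi$ has treewidth $O(k^8/\varepsilon^2)$, and the discarded overlaps have total cost at most $\varepsilon\,c(H)$.

Suppose an arc of $H$ has $h\ge1$ copies in $\Pi$. Choose one path through each copy. The first of these paths has, with each of the other $h-1$, a discarded overlap containing the arc. It follows that $\sum_\alpha c_\alpha\le(1+\varepsilon)c(H)$. Using $\lceil x\rceil\le1+x$ and (8), we obtain

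$$\sum_\alpha c_\alpha\lceil d(I_\alpha)\rceil\ \le\ \sum_\alpha c_\alpha+\sum_id_i\,c(P_i)\ \le\ (2+\varepsilon)\,\mathrm{OPT}.$$

Now apply Claim 4.1 with $W=O(k^9/\varepsilon^2)$. □

## 5 Broadcast Problems

Suppose that all commodities have source $s$. The case of a common destination follows by reversing the arcs. We may assume that every node is reachable from $s$. The nodes $s,t_1,\dots,t_k$ are the *terminals*, and $D=\sum_id_i$.

As in the aggregated formulation of [3], we merge the commodities. A *flow* is a vector $x\ge0$ with net outflow $D$ at $s$, net inflow $d_i$ at $t_i$, and conservation elsewhere. Then OPT is the minimum of $\sum_ac_a\lceil x_a\rceil$ over all flows. We first solve the problem exactly for bounded $D$, and then reduce the general case to this one.

### 5.1 Bounded Total Demand

The following properties of basic flows are standard.

**Claim 5.1** *For every flow $x^0$ there is a flow $x\le\lceil x^0\rceil$ such that:*

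*(i) the support of $x$ has no directed cycle;*

*(ii) the arcs with fractional flow form a forest, with directions ignored, whose leaves are terminals;*

*(iii) each $x_a$ is congruent modulo 1 to $d(I)$ or $-d(I)$ for some set $I$ of commodities, possibly empty.*

**Proof:** In the polytope of flows $x\le\lceil x^0\rceil$, take a vertex that minimizes $\sum_ax_a$. Minimality gives (i). A cycle of fractional arcs would allow a small change in both directions, so there is none. Conservation prevents a nonterminal from meeting exactly one fractional arc, and this gives (ii).

For (iii), delete a fractional arc from its tree and take a resulting component that does not contain $s$. The deleted arc is the only fractional arc with exactly one end in this component. Sum the balance equations over the component. □

**Claim 5.2** *A broadcast problem can be solved exactly in time $\big(2^km(D+2)\big)^{O(D+k)}N^{O(1)}$.*

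**Proof:** Take an optimal flow $x$ as in Claim 5.1. Order the nodes of its support topologically, beginning with $s$, and let $X$ be a nonempty initial segment. No support arc enters $X$, so the support arcs leaving $X$ carry at most $D$ units in total. We show that there are at most $2D+2k$ of them.

The forest has at most $k+1$ leaves, and hence at most $k-1$ nodes of degree three or more. It therefore splits into at most $2k$ paths whose inner nodes are nonterminals of degree two in the forest. Walk along one such path. By conservation, all forward arcs have the same fractional part $f$, and all backward arcs have fractional part $1-f$. The walk leaves $X$ on forward arcs and enters $X$ on backward arcs, so two successive crossings carry at least one unit together. A path with $g$ crossings thus accounts for at least $(g-1)/2$ units. Each support arc outside the forest carries at least one unit. The bound $2D+2k$ follows.

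We now use a token game, in the spirit of [9] and of the one-destination result of [6]. Call a number in $(0,D]$ *admissible* if it satisfies (iii). There are at most $2^{k+1}(D+1)$ admissible numbers. A *token* is a node together with an admissible amount. A *state* consists of a multiset of at most $2D+2k$ tokens and the set of destinations already served. Initially there is one token $(s,D)$, and no destination is served.

A *move* collects the tokens at one node $u$. If $u$ is an unserved destination $t_i$, the move may withhold $d_i$ units and declare $u$ served. It divides what remains into admissible amounts and sends each along an arc leaving $u$, creating a token at the head. Sending $z$ units along $a$ costs $c_a\lceil z\rceil$.

A sequence of moves that serves all destinations defines a flow. This flow costs no more than the sequence, because the ceiling function is subadditive. Conversely, processing $x$ in topological order gives a sequence of cost OPT, and the bound above shows that it never has too many tokens. A shortest path computation in the graph of states therefore solves the problem in the stated time. □

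### 5.2 Arbitrary Demands

Fix $r>0$ and let $B=\{v:\operatorname{dist}(s,v)\le r\}$. Call a commodity *near* if its destination is in $B$, and *far* otherwise. Let $D_r$ be the total far demand.

Form a network $G_r$ on $\{s\}\cup(V\setminus B)$. It contains the arcs of $G$ with both ends outside $B$, and an arc $(s,v)$ of cost $\operatorname{dist}(s,v)$ for each $v\notin B$. Let $\mathrm{OPT}_r$ be the optimum for the far commodities in $G_r$, or 0 if there are none.

**Claim 5.3** *We have $rD_r\le\mathrm{OPT}$ and*
$$\mathrm{OPT}_r+\sum_{i\ \mathrm{near}}d_i\operatorname{dist}(s,t_i)\ \le\ \mathrm{OPT}+kr.$$

**Proof:** Put $p(v)=\min\{r,\operatorname{dist}(s,v)\}$ and
$$\bar c_{uv}=c_{uv}-\max\{0,p(v)-p(u)\}\ge0.$$
Let $x$ be an optimal acyclic flow in $G$. Since $\sum_{(u,v)}(p(v)-p(u))x_{uv}=\sum_id_i\,p(t_i)$, we have

$$\mathrm{OPT}\ \ge\ \sum_a\bar c_a\lceil x_a\rceil+\sum_{i\ \mathrm{near}}d_i\operatorname{dist}(s,t_i)+rD_r. \tag{9}$$

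This proves the first assertion.

Decompose $x$ into paths, and keep those that end at far destinations. On each kept path, let $(u,v)$ be the last arc that leaves $B$, and replace the part from $s$ to $v$ by the arc $(s,v)$ of $G_r$. Apply Claim 5.1 to the resulting flow. We obtain a flow $z$ in $G_r$ with $\lceil z_a\rceil\le\lceil x_a\rceil$ on the arcs outside $B$, and with
$$\lceil z_{sv}\rceil\le\sum_{u\in B}\lceil x_{uv}\rceil\qquad(v\notin B).$$
Every branch of the forest at $s$ contains a destination. So at most $k$ arcs at $s$ have fractional flow, and $\sum_v\lceil z_{sv}\rceil\le D_r+k$.

Write the cost of the arc $(s,v)$ as $r+(\operatorname{dist}(s,v)-r)$. For an arc $(u,v)$ leaving $B$ we have $\bar c_{uv}\ge\operatorname{dist}(s,v)-r>0$. For an arc with both ends outside $B$ we have $\bar c_a=c_a$. Therefore

$$\mathrm{OPT}_r\le\sum_a\bar c_a\lceil x_a\rceil+r(D_r+k).$$

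Together with (9), this proves the second assertion. □

**Proposition 5.4** *If the commodity graph is a star and $0<\varepsilon<1$, a feasible vector of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $N^{\mathrm{poly}(k/\varepsilon)}$.*

**Proof:** Take $r=\varepsilon U/(2k^2)$, with $U$ as in (2). By Claim 5.3, $D_r\le2k^2/\varepsilon$. So Claim 5.2 solves the problem in $G_r$ within the stated time.

Transfer this solution to $G$ by replacing each arc $(s,v)$ with a shortest path. For each near commodity, add $\lceil d_i\rceil$ units along a shortest path, at cost at most $d_i\operatorname{dist}(s,t_i)+r$. The result is feasible. By Claim 5.3 and (2), it costs at most $\mathrm{OPT}+2kr\le(1+\varepsilon)\mathrm{OPT}$. □

This completes the proof of Theorem 1.1.

**Remark:** Two questions remain open here. For two commodities, (2) attains ratio exactly 2, while for more commodities we obtain only $2+\varepsilon$. Also, the hard instances have unbounded total demand. We do not know whether every fixed commodity graph admits an approximation scheme when the total demand is bounded as well.

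## References

[1] Antonakopoulos, S., "Approximating Directed Buy-at-Bulk Network Design," *Workshop on Approximation and Online Algorithms*, (2010).

[2] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M., "Proof Verification and the Hardness of Approximation Problems," *J. ACM*, **45**, 501-555, (1998).

[3] Bienstock, D., Chopra, S., Günlük, O., and Tsai, C.-Y., "Minimum Cost Capacity Installation for Multicommodity Network Flows," *Math. Programming*, **81**, 177-199, (1998).

[4] Campbell, R., Distel, M., Gollin, J.P., Harvey, D.J., Hendrey, K., Hickingbotham, R., Mohar, B., and Wood, D.R., "Graphs of Linear Growth have Bounded Treewidth," *Electronic J. Combinatorics*, **30**(3), (2023).

[5] Chitnis, R., Esfandiari, H., Hajiaghayi, M., Khandekar, R., Kortsarz, G., and Seddighin, S., "A Tight Algorithm for Strongly Connected Steiner Subgraph on Two Terminals with Demands," *Algorithmica*, **77**, (2017).

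[6] Chopra, S., Gilboa, I., and Sastry, S.T., "Source Sink Flows with Capacity Installation in Batches," *Discrete Applied Math.*, **85**, 165-192, (1998).

[7] Dinur, I. and Manurangsi, P., "ETH-Hardness of Approximating 2-CSPs and Directed Steiner Network," *Innovations in Theoretical Computer Science*, (2018).

[8] Feige, U., "A Threshold of ln n for Approximating Set Cover," *J. ACM*, **45**, 634-652, (1998).

[9] Feldman, J. and Ruhl, M., "The Directed Steiner Network Problem is Tractable for a Constant Number of Terminals," *SIAM J. Computing*, **36**, 543-561, (2006).

[10] Feldmann, A.E. and Marx, D., "The Complexity Landscape of Fixed-Parameter Directed Steiner Network Problems," arXiv:1707.06808, (2017).

[11] Magnanti, T.L. and Mirchandani, P., "Shortest Paths, Single Origin-Destination Network Design, and Associated Polyhedra," *Networks*, **23**, 103-121, (1993).

[12] Mansour, Y. and Peleg, D., "An Approximation Algorithm for Minimum-Cost Network Design," technical report, Weizmann Institute of Science, (1994).

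[13] Onaga, K. and Kakusho, O., "On Feasibility Conditions of Multicommodity Flows in Networks," *IEEE Transactions on Circuit Theory*, **18**, 425-429, (1971).

[14] Raz, R., "A Parallel Repetition Theorem," *SIAM J. Computing*, **27**, 763-803, (1998).
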